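\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\Gap}{\textup{\textsc{Gap}}}
\newcommand{\conexp}{\textup{coNEXPTIME}}
\newcommand{\exptime}{\textup{EXPTIME}}
\newcommand{\twoexp}{\textup{2EXPTIME}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Complexity of Approximate Reverse Engineering\\ for Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query by example asks for a conjunctive query (CQ) that returns all positive examples and no negative one. Barcel\'o and Romero traced the complexity of this problem to two sources, a direct product and a homomorphism test, and raised the question of minimizing the number of misclassified examples. We show that both sources survive approximation. Given $N$ positive and $N$ negative nodes of a directed graph, returning everything makes $N$ errors. For each fixed $0<\varepsilon<1$, it is \conexp-complete to distinguish whether some CQ makes no error or every CQ makes at least $N-N^{\varepsilon}$ errors. If the error-free CQ is promised to have treewidth one, the problem is \exptime-complete. We then determine the trade-off between accuracy, treewidth, and running time. Approximating within a factor $N/t$ the number of positive examples that a CQ of treewidth $k$ can return without a false positive takes deterministic time $n^{\Theta(kt)}$ on inputs of size $n$. This holds for efficiently computable $t\le N$ and $k\le N^t$ with $kt$ above an absolute constant. The lower bound is unconditional, and persists if treewidth $N^t$ is allowed in place of $k$. We also show that the least treewidth of an explanation is \twoexp-hard to approximate within a factor $2^{n^{\delta}}$, for some $\delta>0$. As a side result, the resolution width of formulas with $m$ variables is \exptime-hard to approximate within a factor $m^{1-\varepsilon}$.
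\end{abstract}

\section{Introduction}

In {\em query by example} (QBE), a user marks a set $S^+$ of positive examples and a set $S^-$ of negative examples in a database $\D$. The system looks for an {\em explanation}, i.e., a query $q$ with $S^+\subseteq q(\D)$ and $q(\D)\cap S^-=\emptyset$. In the {\em definability} problem one asks for $q(\D)=S^+$. For conjunctive queries (CQs), both problems are \conexp-complete \cite{Willard10}, even if $\D$ is a directed graph and the examples are nodes \cite{CD15}.

Barcel\'o and Romero \cite{BR17} attributed this complexity to the two steps of the standard algorithm, and proposed a relaxation of each:
\begin{enumerate}
\item The algorithm builds the direct product of all positive examples. Treating the examples one at a time avoids the product. This corresponds to explanations by unions of CQs, with up to one disjunct per example.
\item It then tests for a homomorphism from the product to each negative example. Replacing this test by the existential $(k+1)$-pebble game corresponds to explanations of treewidth at most $k$. For fixed $k$ the resulting problem is \exptime-complete.
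\end{enumerate}
Their paper leaves two questions about approximation. The first is whether the product admits other meaningful approximations; their relaxation goes directly from a single CQ to a union that may just list the examples. The second is whether these techniques help in minimizing the number of misclassified examples. Both matter because users seldom need a perfect fit. The known lower bounds are compatible with a fast algorithm that is content with $90\%$ accuracy, or with a union of a few CQs, or with a query of somewhat larger treewidth than necessary.

Later work has studied extremal explanations \cite{CDFL23}, PAC learning \cite{CFJL24}, and exact and approximate separation by linear combinations of CQs \cite{BBDK21}. For error minimization, CQs inherit a lower bound from propositional conjunctions: it is NP-hard to distinguish accuracy $1-\varepsilon$ from accuracy $1/2+\varepsilon$ \cite{FGKP09} (see also \cite{C26}). That bound requires noisy examples, and it is one exponential below the complexity of QBE.

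\smallskip
\noindent
{\bf Our contributions:} We determine how much can be saved by approximating either source of complexity, or both at once. Below, $n$ is the size of the input and $N$ is the number of positive examples. All our lower bounds for QBE hold when $\D$ is a directed graph and the examples are nodes.

\begin{enumerate}
\item We show that doing slightly better than the trivial query is as hard as exact QBE (Theorem \ref{theo:gap} and Corollary \ref{coro:error}). With $N$ examples of each sign and any fixed $0<\varepsilon<1$, it is \conexp-complete to distinguish error $0$ from error at least $N-N^\varepsilon$. It is also \conexp-hard to approximate the least number of disjuncts in an explanation within a factor $N^{1-\varepsilon}$. The corresponding problems are \exptime-hard for {\em every} class of CQs that contains those of treewidth one.

These results follow from a {\em sharing theorem} (Theorem \ref{theo:sharing}). It distributes an exponentially large formula among $N$ small databases so that the product of {\em any} $t$ of them encodes the whole formula.

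\item We prove a gap theorem for the existential pebble game (Theorem \ref{theo:pebble}). Kolaitis and Panttaja \cite{KP03} showed that determining the winner is \exptime-complete when the number $k$ of pebbles is part of the input. Berkholz proved an unconditional $n^{\Omega(k)}$ lower bound \cite{B13} and the \exptime-completeness of resolution width \cite{B12}. These results concern the exact number of pebbles. We give a short reduction in which the spoiler either wins with few pebbles or loses with polynomially many more. In particular, for formulas with $m$ variables it is \exptime-complete to distinguish resolution width at most $m^\varepsilon$ from width above $m^{1-\varepsilon}$, for each fixed $0<\varepsilon<1/2$.

\item We combine the two constructions to obtain our main result (Theorem \ref{theo:main}). The relaxations of \cite{BR17} suggest a family of tests: play the $(k+1)$-pebble game on products of $t$ positive examples. This takes time $n^{O(kt)}$. It approximates, within a factor $N/t$, the number of positive examples that a CQ of treewidth $k$ can return without a false positive. We prove that these tests are optimal among all deterministic algorithms, up to a constant factor in the exponent. No complexity assumption is needed. The bound applies to all efficiently computable $t\le N$ and $k\le N^t$ with $kt$ above an absolute constant, and it holds even if treewidth $N^t$ is allowed in place of $k$.

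At the far end of this range, deciding whether there is an explanation of treewidth at most $k$, for $k$ given in binary, is \twoexp-complete. It stays hard with an exponential gap (Theorem \ref{theo:width}).
\end{enumerate}

Several ingredients have a history. Products of cycles of prime length are the usual source of exponentially large explanations (see, e.g., \cite{CD15,CFJL24}). Our use of them follows threshold secret sharing by the Chinese remainder theorem \cite{Mig83,AB83}. Succinct and periodic descriptions are standard ways of raising the complexity of a problem \cite{PY86,MHSR98}. Letting the duplicator point to unused blocks of variables is a device from proof complexity, where it underlies the NP-hardness of automating resolution \cite{AM20,GKMP20}. Here we use it to simulate alternating computations.

\medskip
\noindent
{\bf Organization:} Section \ref{sec:prelim} fixes notation, and Section \ref{sec:approx} introduces the approximation problems and their upper bounds. Sections \ref{sec:product} and \ref{sec:pebble} deal with the product and with the pebble game, respectively. Section \ref{sec:both} combines them. Section \ref{sec:conc} lists open problems.

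\section{Preliminaries}\label{sec:prelim}

\noindent
{\bf Databases and queries.}
A {\em database} is a finite relational structure. A {\em directed graph} is a database with one binary relation. A {\em homomorphism} is a map between databases that preserves all relations. The {\em direct product} $\prod_i\A_i$ has the Cartesian product of the domains as its domain, and a fact holds in it if it holds in every coordinate. We write $(\A,a)$ for a database with a distinguished element. Products of such pairs are taken coordinatewise.

A CQ $q(x)$ is an existentially quantified conjunction of atoms without constants. We consider queries with one free variable $x$, which only strengthens the lower bounds. We do not require $x$ to occur in an atom; this spares us the safety condition of \cite{BR17}. The query {\em returns} $a$ over $\D$, written $a\in q(\D)$, if its atoms map homomorphically to $\D$ with $x\mapsto a$. A CQ returns the distinguished element of a product if and only if it does so in every factor.

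As in \cite{BR17}, the {\em treewidth} of a CQ is that of the graph on its quantified variables in which two variables are adjacent if they share an atom. For $k\ge1$, $\TW(k)$ is the class of CQs of treewidth at most $k$, and $\CQ$ is the class of all CQs. These classes are closed under conjunction and under deletion of atoms.

\medskip
\noindent
{\bf The existential pebble game.}
We describe the game through the winning strategies of the duplicator \cite{KV95}. A {\em $k$-strategy} from $(\A,a)$ to $(\B,b)$ is a nonempty family of partial homomorphisms from $\A$ to $\B$ such that:
\begin{enumerate}
\item each member maps $a$ to $b$ and is defined on at most $k$ other elements;
\item the family is closed under restrictions that keep $a$; and
\item each member defined on fewer than $k$ other elements extends, within the family, to any given element of $\A$.
\end{enumerate}
We write $(\A,a)\to_k(\B,b)$ if there is a $k$-strategy. This can be decided in time $(|\A||\B|)^{O(k)}$ by repeatedly deleting the partial homomorphisms that violate (2) or (3).

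\begin{proposition}[\cite{DKV02,AKV04}; see also \cite{BR17}]\label{prop:game}
For $k\ge1$, we have $(\A,a)\to_{k+1}(\B,b)$ if and only if every query in $\TW(k)$ that returns $a$ over $\A$ returns $b$ over $\B$.
\end{proposition}

\noindent
{\bf Propositional formulas.}
A {\em 6-CNF} is a conjunction of nonempty clauses with at most six literals each. It is {\em Horn} if each clause has at most one occurrence of a positive literal. A CNF $F$ is {\em $k$-consistent} if there is a nonempty family of partial truth assignments, each on at most $k$ variables, such that no member falsifies a clause, the family is closed under restrictions, and each member on fewer than $k$ variables extends within the family to any given variable. We call such a family a {\em $k$-strategy for $F$}. A formula is satisfiable if and only if it is $k$-consistent for all $k$.

Running times refer to deterministic multitape Turing machines unless stated otherwise, and logarithms are to base two.

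\section{Approximate query by example}\label{sec:approx}

An {\em instance} consists of a database $\D$ and disjoint nonempty sets $S^+$ and $S^-$ of its elements. Throughout, $n$ is its size and $N=|S^+|$. It is {\em balanced} if $|S^-|=N$. The {\em error} of a query $q$ is
$$|S^+\setminus q(\D)|+|S^-\cap q(\D)|,$$
so explanations are the queries of error zero. The {\em coverage} of a class $\C$ is the largest number of positive examples returned by a query in $\C$ that returns no negative example, or $0$ if there is no such query. To approximate a quantity $v$ within a factor $\rho$ is to output a value between $v/\rho$ and $v$. A minimum over an empty set is $\infty$.

One promise problem will give us all our lower bounds. Say that a query {\em $t$-separates} if it returns at least $t$ positive examples and omits at least one negative example. Let $\C\subseteq\C'$ and $1\le t\le N$. The number $t$, and any treewidth bounds in $\C$ and $\C'$, may depend on $N$.

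\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM} : & $\Gap(\C,\C',t)$\\
{\small INPUT} : & A balanced instance $(\D,S^+,S^-)$\\
{\small YES} : & Some query in $\C$ is an explanation\\
{\small NO} : & No query in $\C'$ $t$-separates
\end{tabular}}
\end{center}

A promise problem is {\em complete} for a complexity class if it is hard under polynomial-time many-one reductions and some language in the class separates its yes-instances from its no-instances.

\medskip
\noindent
{\bf Partial desynchronization.}
The following test forms products of only $t$ examples. For $t=N$ it is the $k$-pebble test of \cite{BR17}.

\begin{itemize}
\item \underline{$t$-wise $k$-pebble QBE test:} Accept if and only if there is a set $I\subseteq S^+$ of size $t$ such that $\prod_{a\in I}(\D,a)\not\to_k(\D,b)$ for every $b\in S^-$.
\end{itemize}

\begin{proposition}\label{prop:upper}
Let $k\ge1$ and $1\le t\le N$. The $t$-wise $(k+1)$-pebble QBE test accepts if and only if the coverage of $\TW(k)$ is at least $t$. Hence, in time $n^{O(kt)}$ one can approximate this coverage within a factor $N/t$, and solve $\Gap(\TW(k),\C',t)$ for every $\C'\supseteq\TW(k)$.
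\end{proposition}

\begin{proof}
By Proposition \ref{prop:game}, the condition on $I$ and $b$ says that some query in $\TW(k)$ returns all of $I$ and omits $b$. Taking the conjunction over $b\in S^-$ gives the first claim. There are at most $n^t$ sets $I$, and each product has size $n^{O(t)}$. Running the tests for $1,\dots,t$ thus computes the minimum of $t$ and the coverage in time $n^{O(kt)}$. This is an approximation within a factor $N/t$. Any such approximation is at least $t$ on yes-instances of the gap problem and less than $t$ on no-instances.
\end{proof}

\noindent
{\bf Unions of CQs.}
If the number of disjuncts is unrestricted, and may be zero, then error minimization reduces to a standard matching argument. We record this for comparison with Corollary \ref{coro:error}.

\begin{proposition}\label{prop:unions}
For fixed $k$, the least error of a union of queries in $\TW(k)$ can be computed in polynomial time. Deciding whether some union of CQs has error at most a given number is in {\em coNP}.
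\end{proposition}

\begin{proof}
Join $a\in S^+$ to $b\in S^-$ if $(\D,a)\to_{k+1}(\D,b)$. The examples misclassified by any union form a vertex cover of this bipartite graph. Conversely, let $Z$ be a vertex cover. Each $a\in S^+\setminus Z$ is returned by a query in $\TW(k)$ that omits $S^-\setminus Z$, and the union of these queries errs only inside $Z$. By K\H{o}nig's theorem, the least error is the size of a maximum matching. For CQs, replace $\to_{k+1}$ by the existence of a homomorphism. A large matching, together with its homomorphisms, then certifies a large error.
\end{proof}

\section{Approximating the direct product}\label{sec:product}

We first show that QBE does not become easier if all but a vanishing fraction of the positive examples may be given up.

\begin{theorem}\label{theo:gap}
Fix a rational $0<\varepsilon<1$ and let $t=\lceil N^\varepsilon\rceil$. The following hold, even over directed graphs:
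\begin{enumerate}
\item $\Gap(\CQ,\CQ,t)$ is \conexp-complete.
\item $\Gap(\TW(1),\CQ,t)$ is \exptime-complete.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{coro:error}
Fix $0<\varepsilon<1$. On balanced instances over directed graphs, each of the following tasks is \conexp-hard for $\C=\CQ$, and \exptime-hard for every class $\C$ with $\TW(1)\subseteq\C\subseteq\CQ$:
\begin{enumerate}
\item Distinguishing whether the least error in $\C$ is $0$ or at least $N-N^\varepsilon$.
\item Distinguishing whether the least error in $\C$ is at most $\lceil N^\varepsilon\rceil$ or at least $N$.
\item Approximating within a factor $N^{1-\varepsilon}$ the coverage of $\C$, or the least number of queries in $\C$ whose union is an explanation.
\end{enumerate}
\end{corollary}

The first task is solved by exact QBE, so it is \conexp-complete for $\CQ$ and \exptime-complete for each $\TW(k)$. Both results are proved in Section \ref{sec:conseq} from the following theorem.

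\begin{theorem}[Sharing theorem]\label{theo:sharing}
Fix a deterministic machine that maps strings $e$ to 6-CNFs $F_e$. There is an algorithm whose input is a string $e$, a bound $T\ge\max(2,|e|)$ on the running time of the machine on $e$, and numbers $1\le t\le N$. In time polynomial in $|e|$, $N$, and $T^{1/t}$, it outputs a balanced instance over a directed graph, with $N$ positive examples, such that:
\begin{enumerate}
\item If $k\ge2$ and $F_e$ is not $k$-consistent, then there is an explanation in $\TW(k)$.
\item If $F_e$ is an unsatisfiable Horn formula, then there is an explanation in $\TW(1)$.
\item If $K\ge1$ and $F_e$ is $6(K+1)$-consistent, then no query in $\TW(K)$ $t$-separates.
\end{enumerate}
\end{theorem}

The proof has two steps. We first describe $F=F_e$ by a short list of clauses with integer arguments, in a way that remains valid modulo every sufficiently large $M$. We then give each positive example this description modulo its own prime. Multiplying examples multiplies their moduli.

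\subsection{Periodic formulas}

A {\em periodic formula} $\Phi$ is a finite set of clauses over atoms $P(\theta_1,\dots,\theta_r)$, where each $\theta_i$ is an affine expression with integer coefficients in the variables of the clause. For $M\ge1$, an {\em instance} of a clause is obtained by giving its variables values in $\mathbb Z_M$ and evaluating modulo $M$. The instances form a propositional formula $\Phi[M]$ over the {\em ground atoms} $P(\bar a)$, where $\bar a\in\mathbb Z_M^r$. A clause with exactly one positive literal is a {\em rule}. A ground atom is {\em derivable} if it belongs to the least model of the instances of the rules.

Name the variables of $F$ by numbers below $T$, in order of appearance. A {\em sign pattern} is a sequence $\sigma$ of between one and six signs. For $\bar z=(z_1,\dots,z_6)$, let $\sigma(\bar z)$ be the clause whose $i$-th literal is variable $z_i$ with sign $\sigma_i$, for $i\le|\sigma|$.

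\begin{lemma}\label{lemma:rules}
In time polynomial in $|e|$ and $\log T$ one can compute a number $W=2^\ell\ge T$, with $\ell=O(\log T)$, and a periodic formula $\Pi$ consisting of rules, with the following properties. Each rule has at most eight literals and eight variables, and each predicate has arity at most eight. For every $M\ge4W$ and every sign pattern $\sigma$, the atoms $G_\sigma(\bar z)$ derivable in $\Pi[M]$ are exactly those for which $\bar z\in[0,W)^6$ and $\sigma(\bar z)$ is a clause of $F$.
\end{lemma}

\begin{proof}
Fix a deterministic machine with one two-way infinite tape that, on input $\sigma\#e\#z_1\#\cdots\#z_6$, tests whether $\sigma(\bar z)$ is a clause of $F_e$. The numbers $z_i$ are written with $\ell$ bits. Its running time is polynomial in $T+\ell$. We can therefore choose $\ell=O(\log T)$ such that $T$, this running time, and the input length are all at most $W/2$.

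The input occupies the cells $0,\dots,\lambda-1$, and the head starts at $0$. The {\em content} of a cell is its symbol, together with the state if the head is there. Halting configurations repeat. The next content of a cell is a fixed function $\delta$ of the contents of that cell and its two neighbors.

The first rules define intervals and bits. For $0\le h<\ell$ and $\beta\in\{0,1\}$, take
$$I_0(0),\qquad I_h(u)\to I_{h+1}(2u+\beta),\qquad
I_h(u)\wedge I_{\ell-h-1}(v)\to J_{h,\beta}(u+2^h\beta+2^{h+1}v).$$
Abbreviate $I_\ell(z_1)\wedge\dots\wedge I_\ell(z_6)$ by $I(\bar z)$. For each $\sigma$, take fresh predicates $C_g$, one per content $g$, and the following rules:
\begin{align*}
I(\bar z)&\to C_g(\bar z,0,j)
 &&\text{if input cell $j$ holds $g$ regardless of $\bar z$,}\\
I(\bar z)\wedge J_{h,\beta}(z_i)&\to C_\beta(\bar z,0,j)
 &&\text{if input cell $j$ holds bit $h$ of $z_i$,}\\
I(\bar z)\wedge I_\ell(u)&\to C_{\rm blank}(\bar z,0,u+j)
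 &&\text{for $j\in\{-W,\lambda\}$,}\\
C_g(\bar z,\tau,u)&\to G_\sigma(\bar z)
 &&\text{if $g$ contains the accepting state.}
\end{align*}
Finally, for all contents $f,g,g'$, take
$$I_\ell(\tau)\wedge C_f(\bar z,\tau,u-1)\wedge C_g(\bar z,\tau,u)\wedge C_{g'}(\bar z,\tau,u+1)\ \to\ C_{\delta(f,g,g')}(\bar z,\tau+1,u).$$

Consider first the least model over the integers. There, $I_h$ is the interval $[0,2^h)$, and $J_{h,\beta}$ holds of the numbers in $[0,W)$ whose bit $h$ is $\beta$. By induction on $\tau$, the atom $C_g(\bar z,\tau,u)$ holds exactly if $\bar z\in[0,W)^6$,
$$0\le\tau\le W,\qquad -W+\tau\le u<\lambda+W-\tau,$$
and cell $u$ has content $g$ at time $\tau$. This region contains the head up to time $W/2$. Hence $G_\sigma$ has the required meaning. All integers in this model lie in $[-W,2W)$.

Now reduce the model modulo $M\ge4W$. Every atom in the image is derivable in $\Pi[M]$, so it remains to see that the image is closed under the rules. Take an instance whose body lies in the image. Every variable of the rule occurs by itself as an argument in the body, so its value lifts to $[-W,2W)$. Every argument in the body is a variable or a variable plus or minus one, and reduction is injective on $[-W-1,2W]$. Thus the lifted body holds in the integer model. Then so does the lifted head, and the head lies in the image.
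\end{proof}

Add to $\Pi$ a new unary predicate $X$ and, for each $\sigma$, the {\em guarded clause}
$$\neg G_\sigma(\bar z)\ \vee\ \sigma_1X(z_1)\ \vee\dots\vee\ \sigma_{|\sigma|}X(z_{|\sigma|}),$$
where $\sigma_iX$ is $X$ or $\neg X$ according to the sign $\sigma_i$.

We also need that no predicate occurs twice in a clause. For each predicate $P$ introduce {\em copies} $P^1,\dots,P^8$, and use the $i$-th copy in the $i$-th literal of each clause. Then add the {\em copy rules} $P(\bar u)\to P^i(\bar u)$ and $P^i(\bar u)\to P(\bar u)$. Call the resulting periodic formula $\Phi$. The derivable atoms of the predicates of $\Pi$ are unchanged, and every ground atom of $\Phi$ occurs in an instance of a copy rule.

\subsection{From periodic formulas to examples}

Call each predicate and each clause of $\Phi$ a {\em sort}, and identify the sorts with distinct numbers $3,6,\dots,3m$. We define directed graphs $\A_M$ and $\B$. Each has a path $r_0\to r_1\to\dots\to r_{3m}$, called its {\em ruler}, and some further nodes of each sort $j$, all of which receive an edge from $r_{j-1}$. Ruler nodes have no sort.
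\begin{itemize}
\item In $\A_M$, the nodes of a predicate sort $P$ are the ground atoms of $P$. The nodes of a clause sort $\gamma$ are the instances of $\gamma$, one for each assignment of values in $\mathbb Z_M$ to its variables. There is an edge from each ground atom to each instance in which it occurs.
\item In $\B$, the nodes of sort $P$ are $(P,0)$ and $(P,1)$. The nodes of sort $\gamma$ are the pairs $(\gamma,\alpha)$, where $\alpha$ assigns truth values to the predicates of $\gamma$ and satisfies $\gamma$. There is an edge from $(P,\alpha(P))$ to $(\gamma,\alpha)$ for each $P$ in $\gamma$. In addition, $\B$ has a node $\top$ with an edge from every $(P,\beta)$, and a node $\bot$ with an edge to every node of $\B$, including itself.
\end{itemize}

Let $p_1,\dots,p_N$ be the first $N$ primes that are at least $Q=2^{\lceil(\ell+2)/t\rceil}$. The product of any $t$ of them is at least $4W$. The database $\D$ is the disjoint union of $\A_{p_1},\dots,\A_{p_N}$ and $N$ copies of $\B$. The positive examples are the nodes $r_0$ of the graphs $\A_{p_i}$. The negative examples are the nodes $r_0$ of the copies of $\B$.

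Each $p_i$ is among the first $N+Q$ primes, and so is at most $(N+Q)^2$. The number $Q$ is polynomial in $T^{1/t}$, and $\log T\le N\,T^{1/t}$. Each sort has at most $p_i^8$ nodes in $\A_{p_i}$ and at most $2^8$ nodes in $\B$. The construction therefore takes the time stated in Theorem \ref{theo:sharing}.

Say that a node has {\em level} $j$ if a directed walk of length $j$ leads to it from $r_0$. A node may have several levels, or none. In both $\A_M$ and $\B$, the node $r_j$ has only level $j$, and:
\begin{itemize}
\item[(L0)] if $j\equiv0\pmod3$, the other nodes of level $j$ are exactly those of sort $j$;
\item[(L1)] if $j\equiv1\pmod3$, every other node of level $j$ has a clause sort or is $\top$;
\item[(L2)] if $j\equiv2\pmod3$, there is no other node of level $j$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{theo:sharing}(1) and (2)]
Let $M=p_1\cdots p_N$ and $b\in S^-$, and put $k=1$ in case (2). We show that $(\A_M,r_0)\not\to_{k+1}(\D,b)$. Proposition \ref{prop:game} then gives a query in $\TW(k)$ that returns $r_0$ over $\A_M$ and omits $b$ over $\D$. It returns all positive examples, since reduction modulo $p_i$ is a homomorphism from $\A_M$ to $\A_{p_i}$. By symmetry it omits all negative examples.

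Suppose that a $(k+1)$-strategy exists. We make two observations about its members.

{\em They preserve sorts.} A member defined on a node can be restricted to that node and then extended to any neighbor. By induction along walks, it maps nodes of level $j$ to nodes of level $j$ in the copy of $\B$ that contains $b$. Every node with a sort lies on an edge from some predicate sort $P$ to some clause sort $\gamma$. By (L0) and the definition of $\B$, every edge of $\B$ from level $P$ to level $\gamma$ goes from sort $P$ to sort $\gamma$. This proves the claim. In particular, a member gives a truth value to each ground atom in its domain.

{\em They give value $1$ to derivable atoms.} We use induction on derivations. Suppose that a member gives value $0$ to the head of the last rule instance in a derivation. Restrict it to that atom and extend it to the instance, whose image is some $(\gamma,\alpha)$. As $\alpha$ satisfies $\gamma$ and makes the head false, it makes a body predicate false. Drop the head and extend to the corresponding body atom. This atom receives value $0$, contrary to the induction hypothesis.

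It follows that whenever an instance is mapped to $(\gamma,\alpha)$, the assignment $\alpha$ makes true the predicates of all derivable atoms of that instance.

In case (2), some clause of $F$ has only negative literals, and all its variables are derivable from the rules of $F$. By Lemma \ref{lemma:rules}, these derivations can be repeated in $\Phi[M]$ using guarded clauses and copy rules. Thus $\Phi[M]$ has an instance with only negative literals, all of whose atoms are derivable. This instance has no possible image, a contradiction.

In case (1), consider the members defined on at most $k$ atoms $X(v)$, where $v$ is a variable of $F$, and on nothing else except $r_0$. We claim that they form a $k$-strategy for $F$. The restriction and extension properties are inherited. Suppose that such a member $h$ falsifies a clause of $F$. Extend $h$ to a corresponding instance $c$ of a guarded clause, and let $(\gamma,\alpha)$ be the image of $c$. The guard is derivable, so $\alpha$ satisfies the literal of some atom $X^i(v)$ of $c$. Hence $\alpha(X^i)$ differs from the value that $h$ gives to $X(v)$. Restrict to $X(v)$ and $c$, extend to $X^i(v)$, and drop $c$. The resulting member gives different values to $X(v)$ and $X^i(v)$. It cannot be extended to the instance of the copy rule that these values violate. Since $k+1\ge3$, this is a contradiction. So $F$ is $k$-consistent, contrary to the assumption of case (1).
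\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharing}(3)]
Let $I\subseteq\{1,\dots,N\}$ have size $t$. Put $M=\prod_{i\in I}p_i\ge4W$ and $(\mathcal P,\bar r)=\prod_{i\in I}(\A_{p_i},r_0)$. We show that $(\mathcal P,\bar r)\to_{K+1}(\B,r_0)$.

Call a tuple of $\mathcal P$ {\em pure} if all its coordinates have a sort and this sort is the same. By the Chinese remainder theorem, the pure tuples of sort $j$ correspond bijectively to the nodes of sort $j$ in $\A_M$. This correspondence preserves and reflects edges, because a predicate occurs at most once in each clause and evaluation of its arguments commutes with reduction modulo $p_i$.

A tuple has level $j$, measured from $\bar r$, exactly if all its coordinates do. We fix the images of the tuples that are not pure:
\begin{itemize}
\item a tuple without a level goes to $\bot$;
\item a tuple with a level and with a coordinate $r_j$ goes to $r_j$ (its level must then be $j$);
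\item every remaining tuple goes to $\top$.
\end{itemize}
By (L0)--(L2), all coordinates of a tuple of the third kind have clause sorts.

We claim that, however the pure tuples are mapped to nodes of their own sorts, every edge $u\to u'$ with an endpoint that is not pure is preserved. This is clear if $u$ goes to $\bot$. Suppose that $u$ goes to $r_j$, so that $u'$ has level $j+1$. If $u'$ has a ruler coordinate, it goes to $r_{j+1}$. Otherwise, its coordinate that follows $r_j$ has sort $j+1$, and (L0) shows that $u'$ is pure of sort $j+1$. In both cases the edge is preserved. Suppose next that $u$ is pure of a predicate sort. Then $u'$ has a level and all its coordinates have clause sorts. Since $u'$ is not pure, it goes to $\top$, and again the edge is preserved. There is no other case, since nodes of clause sorts have no outgoing edges.

It remains to play on pure tuples, which we regard as nodes of $\A_M$. Give the atoms of the predicates of $\Pi$ their values in the least model of $\Pi[M]$. Give $X(v)$ value $0$ if $v$ is not a variable of $F$. Copies always receive the value of the original. For a set $Z$ of at most $K+1$ tuples, let $V(Z)$ consist of the variables $v$ of $F$ such that $X(v)$, or a copy of it, belongs to $Z$ or occurs in an instance in $Z$. Then $|V(Z)|\le6|Z|$.

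Fix a $6(K+1)$-strategy for $F$, and take any member with domain $V(Z)$. It supplies the remaining truth values needed on $Z$. Map each ground atom and each instance in $Z$ to the node of $\B$ that records its values. Such a node exists for every instance. Indeed, the rules from $\Pi$ and the copy rules are satisfied by construction. A guarded clause either has a false guard or, by Lemma \ref{lemma:rules}, corresponds to a clause of $F$ that is fully assigned and not falsified.

Together with the fixed images above, these maps are partial homomorphisms sending $\bar r$ to $r_0$. They are closed under restriction. Adding a tuple to a set of at most $K$ tuples requires at most six extensions in the strategy for $F$. Thus they form a $(K+1)$-strategy.

Finally, let $q\in\TW(K)$ return the positive examples indexed by $I$. Let $q_0$ be the part of $q$ that is connected to its free variable. Then $q_0$ returns $r_0$ over $\A_{p_i}$ for each $i\in I$, hence $\bar r$ over $\mathcal P$, and hence $r_0$ over $\B$ by Proposition \ref{prop:game}. The rest of $q$ is satisfied in $\D$, since $q(\D)\ne\emptyset$. So $q$ returns all negative examples.
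\end{proof}

\noindent
{\bf Definability.}
Add to $\D$ a unary relation $U=S^+\cup S^-$. The proof of (3) is unaffected, since $\bar r$ is the only tuple of $\mathcal P$ in $U$. In (1) and (2), adding the atom $U(x)$ turns the explanation into a query with $q(\D)=S^+$. Thus, with one extra unary relation, our lower bounds for $\Gap$ hold even if $S^+$ is promised to be definable in the yes-case.

\subsection{The hardness of minimizing the error}\label{sec:conseq}

\begin{proof}[Proof of Theorem \ref{theo:gap}]
The upper bounds are those for exact QBE \cite{Willard10,BR17}. For a language in \conexp, the Cook--Levin construction maps an input $e$, in time $T=2^{p(|e|)}$ for some polynomial $p$, to a 3-CNF $F_e$ that is unsatisfiable exactly if $e$ is in the language. For a language in \exptime, the tableau of a deterministic machine gives a Horn formula with the same property. It has unit clauses for the first row, rules that derive each cell from three cells in the previous row, and unit clauses that forbid the accepting state.

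Apply Theorem \ref{theo:sharing} with $N=p(|e|)^{\lceil1/\varepsilon\rceil}$ and $t=\lceil N^\varepsilon\rceil$. Then $T^{1/t}\le2$, so the reduction takes polynomial time. If $F_e$ is unsatisfiable, there is an explanation, and in the Horn case there is one in $\TW(1)$. If $F_e$ is satisfiable, then (3) applies to every $K$, so no CQ $t$-separates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:error}]
Use the instances just constructed, with a rational exponent $\varepsilon'<\varepsilon$ and with $N$ large. In a no-instance, every CQ returns all $N$ negative examples or at most $t-1\le N^{\varepsilon'}$ positive ones. This gives (1). It also shows that the coverage is at most $N^{\varepsilon'}$ and that an explanation needs at least $N^{1-\varepsilon'}$ disjuncts. In a yes-instance these quantities are $N$ and $1$, which gives (3).

For (2), replace $t$ of the negative examples by the nodes $\bot$ of their copies of $\B$. These nodes carry loops, so every CQ returns them. A yes-instance now has a query of error $t$. In a no-instance, every CQ has error at least $\min(N,(N-t+1)+t)=N$.
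\end{proof}

\section{Approximating the number of pebbles}\label{sec:pebble}

We turn to the second source of complexity. A {\em computation} is a string $e$ that encodes a deterministic machine together with an input.

\begin{theorem}\label{theo:pebble}
There is an algorithm whose input is a computation $e$ and positive integers $s,\kappa,K$ with $|e|\le2^s$. In time polynomial in $|e|$, $\kappa$, $K$, and $2^{s/\kappa}$, it outputs a 6-CNF $F$ such that:
\begin{enumerate}
\item If $e$ accepts within $2^s$ steps, then $F$ is not $(2\kappa+2)$-consistent.
\item Otherwise, $F$ is $K$-consistent.
\end{enumerate}
\end{theorem}

The formula says that a collection of {\em registers} holds a set of configurations of an alternating machine within which acceptance can be avoided forever. There may be far too few registers for this to be true. However, the duplicator decides where each successor is stored, and she can reuse a register as soon as the spoiler has forgotten it.

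\begin{proof}
Apply the simulation of deterministic time by alternating space \cite{CKS81} to a universal machine. This gives one fixed alternating machine, with read-only input $(e,s)$ and one work tape, that uses $O(s)$ cells on every branch and accepts exactly if $e$ accepts within $2^s$ steps. We may assume that it moves in rounds, each consisting of an existential step with choice $a\in\{0,1\}$ and a universal step with choice $b\in\{0,1\}$. Halting configurations repeat.

Write $w^{ab}$ for the configuration reached from $w$ in one round. The {\em winning} configurations form the least set that contains the accepting ones, and contains $w$ whenever it contains $w^{a0}$ and $w^{a1}$ for some $a$. The machine accepts exactly if its initial configuration $w^\circ$ is winning.

Divide the work tape into $\kappa$ blocks of equal length $O(s/\kappa+1)$, with at least two cells each. The block with the head also records its offset, the state, and the position of the input head. A configuration is then a word $w_1\cdots w_\kappa$ over an alphabet $\Sigma$ whose size is polynomial in $|e|$, $\kappa$, and $2^{s/\kappa}$. Since the head moves at most two cells in a round, we can compute tables $\delta_{abj}$ such that
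$$w^{ab}_j=\delta_{abj}(w_{j-1},w_j,w_{j+1}),$$
where block indices are read cyclically.

We use $R=3K$ registers. Number the pairs $(b,i')\in\{0,1\}\times\{1,\dots,R\}$ from $1$ to $2R$, and call them {\em pointers}. Register $i$ has variables $X(i,j,v)$, for $1\le j\le\kappa$ and $v\in\Sigma$, saying that its $j$-th block is $v$. It also has variables $Y(i,a,\rho)$, for $a\in\{0,1\}$ and $0\le\rho\le2R$, which encode one pointer for each $a$. The clauses of $F$ are the following, for all values of the indices:
\begin{itemize}
\item[(i)] $X(1,j,w^\circ_j)$, and $\neg X(i,j,v)$ whenever $v$ records the accepting state;
\item[(ii)] $Y(i,a,0)$ and $\neg Y(i,a,2R)$;
\item[(iii)] for each pointer $\rho=(b,i')$ and all $u,v,v'\in\Sigma$,
\begin{multline*}
Y(i,a,\rho-1)\wedge\neg Y(i,a,\rho)\wedge X(i,j-1,u)\wedge X(i,j,v)\wedge X(i,j+1,v')\\
\to\ X(i',j,\delta_{abj}(u,v,v')).
\end{multline*}
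\end{itemize}
This formula can be written down in the stated time.

\smallskip
{\em Suppose that $w^\circ$ is winning}, and that $F$ has a $(2\kappa+2)$-strategy. Say that a member {\em stores} $w$ if, for some $i$, it makes all $\kappa$ variables $X(i,j,w_j)$ true. By (i), some member stores $w^\circ$. We reach a contradiction by showing that no member stores a winning configuration $w$, using induction on the definition of winning.

For accepting $w$ this follows from (i). Otherwise, choose $a$ such that the induction hypothesis applies to $w^{a0}$ and $w^{a1}$. Take a member that stores $w$ in register $i$, and restrict it to those $\kappa$ variables. Extend it successively to $Y(i,a,0),Y(i,a,1),\dots$, keeping at most two of these variables at a time. By (ii), we reach a pointer $\rho=(b,i')$ with $Y(i,a,\rho-1)$ true and $Y(i,a,\rho)$ false. Now extend to the $\kappa$ variables $X(i',j,w^{ab}_j)$. At most $2\kappa+2$ variables are assigned, and (iii) forces these last ones to be true. So a member stores $w^{ab}$, contrary to the induction hypothesis.

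\smallskip
{\em Suppose that $w^\circ$ is not winning.} A {\em layout} assigns to each register either a configuration that is not winning or the value {\em empty}. It also selects a set $O$ of {\em open} registers, and a pointer $\rho(i,a)$ for each $i\in O$ and $a\in\{0,1\}$. We require that:
\begin{itemize}
\item register $1$ holds $w^\circ$; and
\item if $i\in O$ holds a configuration $w$ and $\rho(i,a)=(b,i')$, then register $i'$ holds $w^{ab}$.
\end{itemize}
A layout induces an assignment to the variables of its open registers. Namely, $X(i,j,v)$ is true if and only if $i$ holds a configuration whose $j$-th block is $v$, and $Y(i,a,\rho)$ is true if and only if $\rho<\rho(i,a)$. The two requirements, and the fact that accepting configurations are winning, ensure that this assignment falsifies no clause.

Consider all restrictions of induced assignments to at most $K$ variables. This family is nonempty, since we may take $O=\emptyset$, and it is closed under restrictions. Let $\alpha$ be a member on fewer than $K$ variables, and choose a layout from which it arises. Shrink $O$ to the registers that $\alpha$ mentions. Call a register {\em needed} if it is register $1$, is open, or is the target of a pointer of an open register. At most $3(K-1)+1=R-2$ registers are needed. Empty all the others. The result is still a layout, and its assignment still extends $\alpha$.

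Suppose that we must extend $\alpha$ to a variable of register $i$. If $i$ is open, use the induced value. If $i$ is empty and not open, open it with arbitrary pointers. Otherwise $i$ is needed, is not open, and holds a configuration $w$. As $w$ is not winning, for each $a$ there is a $b_a$ such that $w^{ab_a}$ is not winning. Put these two configurations into two registers that are not needed, and open $i$ with pointers to them. No previously open register or pointer target changes. We obtain a layout whose assignment extends $\alpha$ and covers register $i$. Thus the family is a $K$-strategy.
\end{proof}

The construction has a direct consequence in proof complexity. The {\em resolution width} of a CNF is the least $k$ for which it has a resolution refutation with at most $k$ literals per clause. Atserias and Dalmau \cite{AD08} proved that a CNF whose clauses have at most $k$ literals has resolution width at most $k$ if and only if it is not $(k+1)$-consistent.

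\begin{corollary}\label{coro:resolution}
Fix $0<\varepsilon<1/2$. Given a CNF with $m$ variables, it is \exptime-complete to distinguish resolution width at most $m^\varepsilon$ from resolution width greater than $m^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
The width can be computed in exponential time by generating all derivable clauses of each width. For hardness, take a computation $e$ that halts within $2^s$ steps, with $s$ polynomial in $|e|$, and put $\kappa=s$.

Let $R$ be a power of two, and encode each pointer in binary by $\log2R$ variables. Drop the clauses (ii), and replace the two $Y$-literals in the premise of (iii) by the literals that spell out $\rho$. The formula now has $m=R(\kappa|\Sigma|+2\log2R)$ variables, and its clauses have at most $\log2R+4$ literals. The proof above, with each pointer read in full, shows that it is not $(2\kappa+\log2R)$-consistent if $e$ accepts, and is $\lfloor R/3\rfloor$-consistent otherwise.

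The numbers $\kappa$ and $|\Sigma|$ are polynomial in $|e|$ and independent of $R$. So a polynomially large $R$ gives $2\kappa+\log2R+4\le m^\varepsilon$ and $\lfloor R/3\rfloor\ge m^{1-\varepsilon}+1$. Now apply \cite{AD08}.
\end{proof}

\section{Combining both relaxations}\label{sec:both}

We can now show that the costs of the two relaxations multiply in the exponent, exactly as they do in Proposition \ref{prop:upper}.

\begin{theorem}\label{theo:main}
There is a constant $c>0$ with the following property. Let $t=t(N)$ and $k=k(N)$ be positive integers computable in time $O(N^3)$, such that $t\le N$, $k\le N^t$, and $kt\ge1/c$ for all large $N$. Then
$$\Gap(\TW(k),\TW(N^t),t)$$
can be solved in time $n^{O(kt)}$, but cannot be solved in deterministic time $O(n^{ckt})$, even over directed graphs. The same two bounds hold for approximating the coverage of $\TW(k)$ within a factor $N/t$.
\end{theorem}

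The theorem includes constant $k$ and $t$. Passing to a polynomially related model of computation only changes $c$. The proof rests on a single reduction.

\begin{lemma}\label{lemma:master}
There are a constant $d\ge3$ and an algorithm with the following property. Its input consists of positive integers $N\ge2$, $t\le N$, and $k\le N^t$ with $kt\ge2$, and a computation $e$ with $|e|\le N^2$ that halts within $N^{kt}$ steps. In time $N^d$, it outputs a balanced instance over a directed graph, with $N$ positive examples, such that:
\begin{enumerate}
\item If $e$ accepts, then there is an explanation in $\TW(k)$.
\item Otherwise, no query in $\TW(N^t)$ $t$-separates.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define a formula $F$. If $k\le3$, let $F$ be the Horn formula of the tableau of a one-tape universal machine running $e$, as in the proof of Theorem \ref{theo:gap}. It is unsatisfiable exactly if $e$ accepts, and it can be computed in time $N^{O(t)}$.

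If $k\ge4$, apply Theorem \ref{theo:pebble} with
$$s=kt\lceil\log N\rceil,\qquad \kappa=\lfloor(k-2)/2\rfloor\ge k/5,\qquad K=6(N^t+1).$$
Here $|e|\le N^{kt}\le2^s$. Each of $|e|$, $\kappa$, $K$, and $2^{s/\kappa}$ is $N^{O(t)}$, so again $F$ can be computed in time $N^{O(t)}$. Since $2\kappa+2\le k$, the formula is not $k$-consistent if $e$ accepts. Otherwise it is $6(N^t+1)$-consistent.

Thus one fixed machine computes $F$ from the string $(e,N,t,k)$, of length $O(N^2)$, within $T=N^{c_1t}$ steps for an absolute constant $c_1$. Apply Theorem \ref{theo:sharing} to this machine. Its algorithm does not write $F$ down, and takes time polynomial in $N^2$ and $T^{1/t}=N^{c_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The upper bounds are in Proposition \ref{prop:upper}. As noted there, approximating the coverage solves the gap problem, so it suffices to prove the lower bound for the latter.

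Let $c=1/(2d)$ and $u=u(N)=k(N)t(N)$. Then $u\ge2d\ge6$ for large $N$. Suppose that the gap problem can be solved in time $O(n^{cu})$. Take any language decidable in time $O(N^{u-1})$ on words of length $N$. For large $N$, the computation on such a word satisfies the hypotheses of Lemma \ref{lemma:master}. The resulting instance has size $n\le N^d$. The language can therefore be decided in time
$$O(N^d+N^{dcu})=O(N^{u/2}).$$
But $N^{u-1}$ is time-constructible, and $N^{u/2}\log(N^{u/2})=o(N^{u-1})$. This contradicts the deterministic time hierarchy theorem.
\end{proof}

\noindent
{\bf The slack in treewidth.}
Replacing $\TW(N^t)$ by $\CQ$ in Theorem \ref{theo:main} would prove ${\rm P}\ne{\rm NP}$. Indeed, $\Gap(\TW(k),\CQ,t)$ is solved by one homomorphism test on a product of $t$ examples. If ${\rm P}={\rm NP}$, this takes time $n^{O(t)}$ regardless of $k$. The same applies to $\TW(n^t)$, since that product has at most $n^t$ elements. In our instances $n\le N^d$, so the bound $N^t$ is within a fixed power of this barrier.

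\subsection{The least treewidth of an explanation}

To use the pebble tests one has to choose $k$. Our last result shows that even a very rough estimate of the right value is hard to obtain.

\begin{theorem}\label{theo:width}
There is a constant $\delta>0$ such that the following hold, even over directed graphs:
\begin{enumerate}
\item Given an instance and a number $k$ in binary, deciding whether there is an explanation in $\TW(k)$ is \twoexp-complete. Approximating the least such $k$ within a factor $2^{n^\delta}$ is \twoexp-hard.
\item With one positive and one negative example, approximating the least such $k$ within a factor $n^\delta$ is \exptime-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:upper} with $t=N$ gives the upper bound in (1). For the lower bound, let $e$ be a computation that halts within $2^{2^p}$ steps, where $p$ is polynomial in $|e|$. Apply Lemma \ref{lemma:master} with $t=N=\max(p,|e|,4)$ and $k=2^N$. If $e$ accepts, there is an explanation of treewidth at most $2^N$. Otherwise there is none of treewidth at most $N^N\ge4^N$. The ratio exceeds $2^N\ge2^{n^{1/d}}$.

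For (2), let $e$ halt within $2^p$ steps. Apply the lemma with $k=\max(p,|e|,2)$, $N=k^2$, and $t=1$, and keep only one example of each sign. The least treewidth of an explanation is at most $k$ if $e$ accepts, and exceeds $k^2$ otherwise. Since $k\ge n^{1/(2d)}$, both parts hold with $\delta=1/(2d)$.
\end{proof}

With one positive example, a union is an explanation only if one of its disjuncts is. Part (2) therefore also applies to the least treewidth of an explanation by a union of CQs.

\section{Future work}\label{sec:conc}

Theorem \ref{theo:main} determines the exponent only up to a constant factor, and we have not tried to optimize that factor. It would be interesting to know whether the $t$-wise pebble tests are optimal up to a factor $1+o(1)$ in the exponent as $k$ and $t$ grow.

Our no-instances rely on the preservation of CQs under direct products. Conjunctive regular path queries are governed by the stronger notion of homomorphism introduced in \cite{BR17}, and we have not determined the complexity of approximating their error. Finally, our positive examples are built from different primes. One may ask which restrictions on the examples, or on the distribution that generates them, allow products of few examples to give better guarantees than they do in the worst case.

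\end{document}
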